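\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Minimax optimal enrollment designs for\\ covariate-assisted instrumental variable bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baseline covariates can narrow the Balke--Pearl bounds on an average treatment effect, but the narrower bounds are hard to estimate. In a random sample of size $n$ with $2\le K\le n/\log n$ covariate strata, the worst-case mean squared error is at least of order $K/(n\log K)$. We show that nearly all of this cost can be removed by choosing whom to enroll. Suppose that the instrument, exposure and outcome are binary, the covariate distribution is known, and any number of subjects can be recruited at a chosen covariate value. Let $\kappa=\log\{16+\min(K,n)\}$. With no margin or smoothness condition, the minimax mean squared error has exact order $\kappa/n$ if enrollment may depend on earlier outcomes, and $\kappa\log\kappa/n$ if it is fixed in advance. In a trial with this access to subjects, $n/\log n$ extra enrollments reduce the polynomial rate requirement of the usual influence function estimator to a logarithmic one. We also treat subsampling from a finite registry with continuous covariates, H\"older-smooth regressions, and densities bounded above and below. There we find the minimax rate up to logarithmic factors, and exactly when the registry is large enough.
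\end{abstract}

\section{Introduction}

An instrumental variable (IV) does not by itself identify the average treatment effect (ATE), but it does confine the ATE to an interval \citep{bp}. \citet{levis} studied the covariate-assisted version of this interval, in which the Balke--Pearl bounds are computed within covariate levels and then averaged. With a randomized instrument, additional covariates never widen the interval, and they can shrink it considerably. For identification, then, one should use every available covariate. How this choice affects statistical precision is among the questions their paper leaves open.

The difficulty is that the lower bound is the mean of a maximum of eight regression functions. The direct estimator of \citet{levis} learns which function is largest at each covariate value and then evaluates that choice. It is root-$n$ consistent under a margin condition, which limits near ties, together with a polynomial rate for the regressions. Related guarantees are given by \citet{lvdl}, \citet{semenova} and \citet{ccg}. The softmax estimator of \citet{whitehouse} allows exact ties, but it restricts the density of the nonzero gaps and needs regression errors below $n^{-1/4}$. In randomized experiments the bounds of \citet{jls} remain valid with inaccurate regressions, although they may then be conservative. Some restriction is unavoidable in a random sample, because the problem contains the estimation of an $L_1$ norm. That task is only logarithmically easier than estimating the whole regression function \citep{lns,cailow,hjm}.

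Many IV studies need not use a simple random sample. An encouragement trial may recruit from a large registry in which covariates are already recorded, and a two-phase study may choose whose exposure and outcome to ascertain. In this paper we determine what such control is worth. Suppose that subjects can be recruited freely within $K\le n$ strata of known proportions. We show that the factor multiplying $1/n$ in the minimax mean squared error is exactly of order $\log K$ for sequential designs, and $\log K\log\log K$ for designs fixed in advance. It stops growing at $K=n$. Thus the sharp bounds can be estimated at rate $\sqrt{\log n/n}$ for covariates of any dimension, with no margin or smoothness condition. The optimal designs enroll many small clusters and a few large clusters of subjects who share a covariate value. These clusters measure the average loss from choosing the wrong maximizer, even when the maximizer cannot be learned in most strata.

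Our construction builds on multilevel Monte Carlo \citep{heinrich,giles}, and particularly on its use for nested expectations \citep{bhr,gg}. \citet{gg} estimate a mean of a maximum of conditional means at the parametric rate under margin-type assumptions. Without them, the standard multilevel analysis gives mean squared error $\log^2n/n$. Telescoping the values of increasingly accurate decision rules appears in \citet{bdn}, and adaptive inner sample sizes appear in \citet{gha}. We add a tie-breaking rule that improves $\log^2n$ to $\log n$, and we prove that no design can do better. To our knowledge, both results are also new for nested simulation. Our lower bound uses a reduction from many coins to one, an idea found in \citet{lv}. \citet{wang} study other functionals of a population of bandit arms, and \citet{bh} show that active labeling can assess a class of predictors with fewer labels than are needed to learn one. A different design question under partial identification, the choice of treatment propensities, is studied in \citet{encourage}.

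Section~\ref{sec:background} introduces the bounds and the designs. Section~\ref{sec:minimax} states the minimax rates, and Section~\ref{sec:design} constructs designs that attain them. Section~\ref{sec:direct} uses the same construction to correct the direct estimator. Section~\ref{sec:registry} replaces exact matching by a finite registry with continuous covariates. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and Assumptions}

Let $X\sim\mu$ be a covariate, and let $Z,A,Y\in\{0,1\}$ be the instrument, exposure and outcome. Write
\[
\lambda_z(x)=\Pb(Z=z\mid X=x),\qquad \pi_{ya.z}(x)=\Pb(Y=y,A=a\mid X=x,Z=z).
\]
With potential exposures $A(z)$ and potential outcomes $Y(a)$, the ATE is $\E\{Y(1)-Y(0)\}$.

\begin{assumption}[IV model]\label{ass:iv}
The instrument affects the outcome only through the exposure, with $A=A(Z)$ and $Y=Y(A)$. Moreover $0<\lambda_1(X)<1$, and $Z$ is independent of $(A(0),A(1),Y(0),Y(1))$ given $X$.
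\end{assumption}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Positive constants $c,C$ may change from line to line. They are universal unless a dependence is stated.

\subsection{Review: Covariate-Assisted Bounds}

Suppressing the argument $x$, the eight Balke--Pearl lower bound functions are
\begin{align*}
\theta_1&=\pi_{11.1}+\pi_{00.0}-1, &\theta_5&=\pi_{11.0}-\pi_{11.1}-\pi_{10.1}+\theta_4,\\
\theta_2&=\pi_{11.0}+\pi_{00.1}-1, &\theta_6&=\pi_{11.1}-\pi_{11.0}-\pi_{10.0}+\theta_3,\\
\theta_3&=-\pi_{01.1}-\pi_{10.1}, &\theta_7&=\pi_{00.1}-\pi_{01.0}-\pi_{00.0}+\theta_3,\\
\theta_4&=-\pi_{01.0}-\pi_{10.0}, &\theta_8&=\pi_{00.0}-\pi_{01.1}-\pi_{00.1}+\theta_4.
\end{align*}
Under Assumption~\ref{ass:iv}, the smallest ATE compatible with the observed law is
\[
\cL=\E\Big\{\max_{j}\theta_j(X)\Big\};
\]
see \citet{bp} and \citet[Theorem 1]{levis}. The largest, $\cU$, is obtained by replacing $Y$ with $1-Y$ and changing the sign. It therefore suffices to estimate $\cL$. We call $\Delta_j(x)=\max_i\theta_i(x)-\theta_j(x)$ the \emph{gap} of index $j$.

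The margin condition with exponent $\alpha>0$ says that the two largest $\theta_j(X)$ are within $t$ of each other with probability $O(t^\alpha)$. It can fail for ordinary reasons. In any subgroup that ignores the instrument we have $\pi_{ya.0}=\pi_{ya.1}$, and then $\theta_1,\dots,\theta_4$ all attain the maximum.

\subsection{Enrollment Designs}

Until Section~\ref{sec:registry} we work with the following idealization of a large sampling frame.

\begin{assumption}[Matched enrollment]\label{ass:match}
The distribution $\mu$ is known. For any $(x,z)$, the investigator may enroll a new subject and observe $(Y,A)$ drawn from $\pi_{\cdot\cdot.z}(x)$, independently of the past.
\end{assumption}

A design with budget $n$ never enrolls more than $n$ subjects. It is \emph{sequential} if each choice of $(x,z)$ may depend on earlier observations. It is \emph{fixed} if the whole list of choices is drawn before any outcome is seen. Both kinds may be randomized. Define
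\[
\mathcal R_{\rm seq}(n,K)=\sup_\mu\ \inf_{\text{design},\,\widehat\cL}\ \sup_\pi\ \E(\widehat\cL-\cL)^2 .
\]
Here $\mu$ has at most $K$ support points, the design is sequential, and $\pi$ ranges over the IV model. The value $K=\infty$ allows any covariate distribution. Define $\mathcal R_{\rm fix}(n,K)$ in the same way for fixed designs.

\section{The Statistical Cost of Covariate Information}\label{sec:minimax}

\subsection{Motivating Illustration}

Consider $K$ equally likely strata. A random sample places about $n/K$ subjects in each, so gaps much smaller than $\sqrt{K/n}$ are resolved in none of them. Every wrong choice of maximizer lowers the estimated bound, so these errors do not cancel across strata. No estimator can do much better, as the following adaptation of \citet{cailow} shows.

\begin{proposition}\label{prop:srs}
Let $\mu$ be uniform on $K$ points, with $2\le K\le n/\log n$. If the covariates of the $n$ subjects are independent draws from $\mu$, then every estimator satisfies
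\[
\sup_\pi\E(\widehat\cL-\cL)^2\gtrsim\frac{K}{n\log K}.
\]
\end{proposition}

With $p$ binary covariates we have $K=2^p$, so this cost is exponential in $p$.

\subsection{Minimax Rates}

Our main result shows that under the best sequential design the cost is linear in $p$, and never exceeds order $\log n$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:iv} and~\ref{ass:match} hold, and let $\kappa=\log\{16+\min(K,n)\}$. For all $n\ge1$ and $1\le K\le\infty$,
\[
\mathcal R_{\rm seq}(n,K)\asymp\frac{\kappa}{n},\qquad
\mathcal R_{\rm fix}(n,K)\asymp\frac{\kappa\log\kappa}{n}.
\]
Both lower bounds hold when $\mu$ is uniform on $\min(K,n)$ points.
\end{theorem}

The least favorable populations mix exact ties with near ties at about $\kappa$ different scales. A design has to divide its budget among these scales, which accounts for the factor $\kappa$. The further factor $\log\kappa$ arises because a fixed design cannot abandon a stratum that appears to be tied. The same rates govern inference on the ATE.

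\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:main}, let $r^2=\kappa/n$ for sequential designs and $r^2=\kappa\log\kappa/n$ for fixed designs. Let $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] Some design yields an interval that, for every $\pi$, contains $[\cL,\cU]$ with probability at least $1-\delta$ and has expected length at most $\cU-\cL+Cr/\sqrt\delta$.
\item[(ii)] Let $\mu$ be uniform on $\min(K,n)$ points. Under any design, a lower confidence limit for the ATE with level $1-\delta$ throughout the IV model is, for some $\pi$, at most $\cL-cr$ with probability at least $1/5$.
\end{enumerate}
\end{corollary}

\section{Bound Estimation with Matched Clusters}\label{sec:design}

At a covariate value $x$, enroll one subject in each instrument arm. In the formulas for $\theta_j$, replace each $\pi_{ya.z}$ by the corresponding indicator for the subject in arm $z$. This gives a vector $\xi\in[-2,2]^8$ with mean $\theta(x)$, which we call a \emph{replicate} at $x$.

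In this section we use only that replicates at $x$ are independent and identically distributed in $[-b,b]^J$ with mean $\theta(x)$. Constants may depend on $b$ and $J$. The construction thus applies to any bound that averages a maximum of finitely many affine functions of conditional probabilities.

\subsection{An Infeasible Estimator}

Let $d_0$ be any rule that assigns an index to each $x$. Drawing $X\sim\mu$ and recording $\xi_{d_0(X)}$ gives an unbiased estimate of $\cL-\rho_0$, where
\[
\rho_0=\E\,\Delta_{d_0(X)}(X)
\]
is the regret of $d_0$. If $\rho_0$ were known, adding it to a sample mean would give a root-$n$ estimator of $\cL$. We estimate $\rho_0$ by comparing a sequence of increasingly accurate selections.

\subsection{Selection at a Given Resolution}

Fix integers $m,R\ge1$. At a value $x$, draw replicates in batches of size $m$. After $r$ batches, let $\bar\xi^{(r)}$ be the mean of all $rm$ replicates, and put $G_j^{(r)}=\max_i\bar\xi_i^{(r)}-\bar\xi_j^{(r)}$. An index $j$ that is still undecided is
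\[
\text{retained if } G_j^{(r)}\le\frac1{\sqrt m},\qquad
\text{discarded if } G_j^{(r)}>\sqrt{\frac{R}{rm}} .
\]
Decisions are final, and sampling ends once every index is decided. This happens by batch $R$, where the thresholds meet. The empirical maximizer of the first batch is always retained. The selection is $d_0(x)$ if that index is retained, and the smallest retained index otherwise.

The priority order is what improves on the usual multilevel rate. An empirical maximizer keeps switching between tied indices as $m$ grows, and each switch adds variance. Our selection changes mainly at the few resolutions where $m^{-1/2}$ passes one of the gaps. The unequal thresholds, in the spirit of \citet{wald}, make a false discard unlikely while keeping the expected cost at a tie of order $m$.

\subsection{Estimation \& Inference}

Fix integers $m_0,M\ge1$, put $m_\ell=4^\ell m_0$, and let $B$ be a multiple of $m_M$. For $1\le\ell\le M$, a \emph{level-$\ell$ cluster} is formed as follows.
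\begin{enumerate}
\item Draw an anchor $X\sim\mu$. All replicates in the cluster are taken at $X$.
\item Obtain a selection $S_\ell$ with parameters $(m_\ell,R)$ and, from new replicates, a selection $S_{\ell-1}$ with parameters $(m_{\ell-1},R)$. When $\ell=1$, set $S_0=d_0(X)$ instead.
\item Average $m_\ell$ further replicates to get $\bar\xi$, and record $D_\ell=\bar\xi_{S_\ell}-\bar\xi_{S_{\ell-1}}$.
\end{enumerate}
Let $\bar D_\ell$ be the mean of $D_\ell$ over $B/m_\ell$ independent clusters. We estimate the regret by
\[
\widehat\rho=\sum_\ell\bar D_\ell .
\]
In the \emph{fixed version}, all $R$ batches of every selection are enrolled in advance and all $M$ levels are used. In the \emph{sequential version}, batches are enrolled only when needed and the levels are run in increasing order. No further level is started once more than $C_1B(M+R)$ replicates have been used, where $C_1$ is a large constant. The sum is then over the levels that were run.

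\begin{proposition}\label{prop:regret}
Let $q=\mu\{x:\Delta_{d_0(x)}(x)>0\}$ and $\nu=m_0\E\,\Delta_{d_0(X)}(X)^2$.
\begin{enumerate}
\item[(a)] The fixed version uses at most $3RMB$ replicates, and
\[
\E(\widehat\rho-\rho_0)^2\lesssim\frac{\nu+q+Me^{-cR}}{B}+\frac{q+e^{-cR}}{m_M}.
\]
\item[(b)] The sequential version uses at most $CB(M+R)$ replicates, and
\[
\E(\widehat\rho-\rho_0)^2\lesssim\frac{\nu+1+Me^{-cR}}{B}+\frac1{m_M}.
\]
\end{enumerate}
\end{proposition}

The upper bounds in Theorem~\ref{thm:main} follow by taking $M\lesssim\kappa$, $R\asymp\log\kappa$ and $m_M=B$. The argument also determines the worst-case complexity of the nested simulation problem of \citet{gg} for bounded payoffs.

\begin{corollary}\label{cor:nested}
Fix $J\ge2$ and $b\ge1$, and consider estimating $\E\max_j\E(\xi_j\mid X)$ with root mean squared error $\varepsilon$, uniformly over all laws with $\xi\in[-b,b]^J$. As $\varepsilon\to0$, the number of replicates that is necessary and sufficient has order $\varepsilon^{-2}\log(1/\varepsilon)$. If their allocation cannot depend on observed replicates, it has order $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$.
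\end{corollary}

\section{Correcting the Direct Estimator}\label{sec:direct}

An investigator may prefer to keep a conventional trial and add a small matched supplement. Let $O_1,\dots,O_n$ be a random sample of $O=(X,Z,A,Y)$, with empirical measure $\Pb_n$ and known $\lambda_z\ge\epsilon>0$. For an array of functions $p$ and a rule $d$, let $\varphi(O;p,d)$ be the formula for $\theta_{d(X)}$ with each $\pi_{ya.z}$ replaced by
\[
p_{ya.z}(X)+\frac{\one(Z=z)}{\lambda_z(X)}\big\{\one(Y=y,A=a)-p_{ya.z}(X)\big\}.
\]
The direct estimator of \citet{levis} is $\Pb_n\varphi(\cdot\,;\widehat\pi,\widehat d)$. As in their analysis, $\widehat\pi$ and $\widehat d$ are fitted on independent data. We condition on these data, and assume that $\widehat\pi$ takes values in $[0,1]$. Define
\[
\widehat\cL_+=\Pb_n\varphi(\cdot\,;\widehat\pi,\widehat d)+\widehat\rho,
\]
where $\widehat\rho$ is the fixed version of the regret estimator with $d_0=\widehat d$.

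\begin{theorem}\label{thm:direct}
Suppose Assumption~\ref{ass:match} holds and $n\ge16$. There is a fixed supplement of at most $n/\log n$ subjects, tuned by $n$ alone, with the following property. For any rule $d$ with $d(x)\in\arg\max_j\theta_j(x)$ for all $x$,
\[
n\,\E\Big\{\widehat\cL_+-\cL-(\Pb_n-\Pb)\varphi(\cdot\,;\pi,d)\Big\}^2
\lesssim\|\widehat\pi-\pi\|_{L_2(\mu)}^2+\mu(\widehat d\ne d)\log^3n+\frac{\log\log n}{\log n}.
\]
The constant depends only on $\epsilon$.
\end{theorem}

The bound is uniform, so the law and the number of strata may change with $n$. Suppose the right side vanishes in probability and the variance of $\varphi(O;\pi,d)$ stays away from zero. Then the usual Wald interval, recentered at $\widehat\cL_+$, has asymptotically exact coverage for $\cL$. Ties are allowed, since $d$ may be taken equal to $\widehat d$ wherever $\widehat d$ is a maximizer. When the maximizer is unique, the limiting variance is that of the infeasible efficient estimator in \citet{levis}.

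For comparison, assume the margin condition with any $\alpha>0$, and let $\widehat d$ maximize the fitted functions. Then
\begin{equation}\label{eq:misclass}
\mu(\widehat d\ne d)\lesssim\|\widehat\pi-\pi\|_{L_2(\mu)}^{2\alpha/(2+\alpha)},
\end{equation}
with a constant depending on the margin condition. An $L_2$ error of $o_\Pb\{(\log n)^{-3(2+\alpha)/(2\alpha)}\}$ therefore suffices. Without the supplement, Theorem 2 of \citet{levis} asks for a uniform error of $o_\Pb(n^{-1/(2+2\alpha)})$.

\section{Continuous Covariates and Finite Registries}\label{sec:registry}

We now drop Assumption~\ref{ass:match}. A registry consists of $N$ independent copies of $O$, with $(X,Z)$ visible for everyone. The investigator may sequentially ascertain $(A,Y)$ for at most $n$ members. This covers two-phase observational studies, as well as trials in which assignments are drawn before recruitment.

Let $X\in[0,1]^p$ have density $f$. Let $\mathcal P_\beta$ be the set of laws in the IV model such that $\epsilon\le f\lambda_z\le1/\epsilon$ for both $z$, and each $\pi_{ya.z}$ has $\beta$-H\"older norm at most $C_0$. Here $\beta>0$, $0<\epsilon\le1/2$ and $C_0\ge1$ are fixed and known. The functions $f$ and $\lambda_z$ are unknown and need not be smooth.

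\begin{theorem}\label{thm:registry}
Let $r(n,N)$ be the minimax root mean squared error for $\cL$ over $\mathcal P_\beta$, optimized over sequential subsampling designs and estimators. For $3\le n\le N$,
\[
\sqrt{\frac{\log n}{n}}+\frac1{\log N}\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+p}}
\ \lesssim\ r(n,N)\ \lesssim\
\sqrt{\frac{\log n}{n}}+\Big(\frac{\log^2N}{N}\Big)^{\frac{\beta}{2\beta+p}},
\]
with constants depending on $(\beta,p,\epsilon,C_0)$. In particular, $r(n,N)\asymp\sqrt{\log n/n}$ whenever $N/\log^2N\ge(n/\log n)^{1+p/(2\beta)}$.
\end{theorem}

The nonparametric term depends on the size of the registry, not on the number of outcomes collected. Until the floor $\sqrt{\log n/n}$ is reached, a well-chosen subsample is as accurate in the minimax sense, up to logarithms, as follow-up of all $N$ members.

\section{Discussion}

We have shown that the cost of covariate adjustment for IV bounds depends strongly on how subjects are enrolled. Under random sampling it is nearly linear in the number of strata, or worse. Under matched enrollment it is logarithmic, and Theorem~\ref{thm:main} gives its exact order for both sequential and fixed designs.

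The gain requires a sampling frame much larger than the study, and Theorem~\ref{thm:registry} quantifies how much larger. It is not available for a random sample that has already been collected. In particular, we do not settle the conjecture in Remark 1 of \citet{levis}, which concerns random samples under a margin condition. Our constants are not optimized, and we have not studied performance at moderate sample sizes. The exact logarithmic factor in the second term of Theorem~\ref{thm:registry} is also not determined here.

\appendix

\section{Proofs of Results in Section~\ref{sec:minimax}}

We use the following Chernoff bound several times. If $T$ is a sum of independent variables in $[0,a]$, then $\E e^{T/a}\le e^{2\E T/a}$, so
\begin{equation}\label{eq:chernoff}
\Pb(T>s)\le\exp\{(2\E T-s)/a\}.
\end{equation}

\subsection{Reduction to Coins}\label{app:coins}

For $v\in[-1,1]$, put $w=v/20$. List $(y,a)$ in the order $00,01,10,11$ and set
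\begin{equation}\label{eq:submodel}
\pi_{\cdot\cdot.0}=(0.2+w,\ 0.1,\ 0.6-w,\ 0.1),\qquad \pi_{\cdot\cdot.1}=(0.2,\ 0.3,\ 0.1,\ 0.4).
\end{equation}
These probabilities satisfy $\pi_{0a.z}+\pi_{1a.(1-z)}\le1$ for all $a,z$. In the binary case these inequalities characterize the IV model \citep{bp,bonet}. Substitution gives
\[
\theta=(-0.4+w,\ -0.7,\ -0.4,\ -0.7+w,\ -1.1+w,\ -0.7+w,\ -0.5-w,\ -1+2w),
\]
so $\max_j\theta_j=-0.4+v_+/20$.

One subject can be simulated from one flip $\eta\in\{-1,1\}$ of a coin with mean $v$. In arm $1$, ignore the flip. In arm $0$, with probability $0.1$ report $00$ if $\eta=1$ and $10$ if $\eta=-1$. Otherwise draw from the distribution proportional to $(0.15,0.1,0.55,0.1)$. It is therefore enough to prove lower bounds for estimating
\[
F=\frac1K\sum_{x=1}^K(v_x)_+
\]
from $n$ flips of $K$ coins.

Call two priors on $(v_x)$ \emph{$g$-separated} for a design if the following hold:
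\begin{itemize}
\item the two marginal laws of the data are within $1/10$ in total variation;
\item for some $f_0$, we have $F\le f_0$ under the first prior and $F\ge f_0+g$ under the second, each with probability at least $9/10$.
\end{itemize}
In that case the test comparing an estimator with $f_0+g/2$ has error probabilities summing to at least $9/10$. Under one of the priors, the estimator thus errs by at least $g/2$ with probability at least $7/20$. Its worst-case mean squared error is $\gtrsim g^2$.

For every design, the point masses at $v_x\equiv0$ and $v_x\equiv c/\sqrt n$ are $(c/\sqrt n)$-separated when $c$ is small. Indeed, each flip contributes $O(c^2/n)$ to the Kullback--Leibler divergence. This proves all our lower bounds when $\min(K,n)$ is bounded, so below we take it to be large.

\subsection{Proof of Proposition~\ref{prop:srs}}\label{app:srs}

Let $m=\lfloor4n/K\rfloor$. By \eqref{eq:chernoff}, the probability that some coin is flipped more than $m$ times is at most $Ke^{-2n/K}\le1/n$. Put $k=2\lceil3\log K\rceil$ and $a^2=k/(e^2m)\le1$.

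For even $k$, there are two symmetric distributions on $[-1,1]$ whose first $k$ moments agree and whose first absolute moments differ by at least $c/k$. This is Lemma 1 of \citet{cailow}, combined with Bernstein's bound on polynomial approximation of $|v|$. Rescale both distributions by $a$, and draw the $v_x$ independently from one or the other.

Relative to a fair coin, the likelihood of $m$ flips is $\sum_{I\subseteq\{1,\dots,m\}}v^{|I|}\prod_{i\in I}\eta_i$, and these products are orthonormal. The squared $L_2$ distance between the two mixture likelihoods is thus at most
\[
4\sum_{r>k}\binom mr a^{2r}\le4\sum_{r>k}\Big(\frac{ema^2}{r}\Big)^r\le4e^{-k}\le4K^{-6}.
\]
Summing over coins, the data laws are within $K^{-2}+1/n$ in total variation. The prior means of $F$ differ by $\gtrsim a/k$, and its prior standard deviations are at most $a/\sqrt K=o(a/k)$. The priors are therefore $g$-separated with $g\asymp a/k\asymp\sqrt{K/(n\log K)}$. \qed

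\subsection{The Information in One Coin}

Let $M\ge3$, $t_1\ge2$ and $t_\ell=2^{\ell-1}t_1$. For $0\le\varepsilon\le1/(8t_M)$, let $\Pi_\varepsilon$ give total mass $1/(2M)+\varepsilon t_\ell$ to the pair $\pm1/t_\ell$, split equally, for each $1\le\ell\le M$. The remaining mass, which is at least $1/4$, is placed at $0$.

Draw $v\sim\Pi_\varepsilon$ and flip the coin until a bounded stopping time $\tau$. Let $P_\varepsilon^\tau$ be the law of the observed flips, and let $\E_*$ denote expectation for a fair coin.

\begin{lemma}\label{lem:coin}
We have $\mathrm{KL}(P^\tau_\varepsilon\,\|\,P^\tau_0)\lesssim\varepsilon^2H\,\E_*\tau$ with $H=M$. If $\tau$ is constant, this holds with $H=M/\log M$.
\end{lemma}

\begin{proof}
Let $W_i=\eta_1+\dots+\eta_i$. Relative to a fair coin, the equal mixture of $\pm1/t_\ell$ has likelihood ratio
\[
\Lambda_\ell(i)=(1-t_\ell^{-2})^{i/2}\cosh\{W_i\operatorname{artanh}(1/t_\ell)\},
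\]
which is a martingale of mean one. Write $\Lambda_\ell=\Lambda_\ell(\tau)$. The laws $P_0^\tau$ and $P_\varepsilon^\tau$ have likelihood ratios $\bar\Lambda$ and $\bar\Lambda+\varepsilon\Gamma$, where
\[
\bar\Lambda=\frac12+\frac1{2M}\sum_\ell\Lambda_\ell,\qquad \Gamma=\sum_\ell t_\ell(\Lambda_\ell-1).
\]
The Kullback--Leibler divergence is at most the chi-squared divergence $\varepsilon^2\E_*(\Gamma^2/\bar\Lambda)$.

For any $\zeta\ge0$, possibly random, we have $\sum_{t_\ell\le\zeta}t_\ell\le2\zeta$. Cauchy--Schwarz gives
\[
\Big(\sum_{t_\ell\le\zeta}t_\ell\Lambda_\ell\Big)^2\le2M\bar\Lambda\sum_{t_\ell\le\zeta}t_\ell^2\Lambda_\ell .
\]
Since $\bar\Lambda\ge1/2$, it follows that
\begin{equation}\label{eq:split}
\frac{\Gamma^2}{\bar\Lambda}\lesssim\Big\{\sum_{t_\ell>\zeta}t_\ell(\Lambda_\ell-1)\Big\}^2+\zeta^2+M\sum_{t_\ell\le\zeta}t_\ell^2\Lambda_\ell .
\end{equation}

\emph{General stopping times.} Take $\zeta=\max\{\sqrt\tau,\max_{i\le\tau}|W_i|\}$. Doob's inequality and $\E_*W_\tau^2=\E_*\tau$ give $\E_*\zeta^2\le5\E_*\tau$. If $t_\ell>\zeta$, the formula for $\Lambda_\ell$ gives $|\Lambda_\ell-1|\lesssim\zeta^2/t_\ell^2$. The first term of \eqref{eq:split} is therefore $\lesssim\zeta^2$.

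For the last term, let $\sigma_\ell$ be the first $i$ with $i\ge t_\ell^2$ or $|W_i|\ge t_\ell$. Then $\{t_\ell\le\zeta\}=\{\sigma_\ell\le\tau\}$. Also $\Lambda_\ell(\sigma_\ell)\le C$, because $|W_{\sigma_\ell}|\le t_\ell+1$. By optional stopping,
\[
\E_*\{\Lambda_\ell\one(t_\ell\le\zeta)\}=\E_*\{\Lambda_\ell(\sigma_\ell)\one(\sigma_\ell\le\tau)\}\le C\,\E_*\one(t_\ell\le\zeta).
\]
The last term thus has expectation $\lesssim M\E_*\sum_{t_\ell\le\zeta}t_\ell^2\lesssim M\E_*\zeta^2$. This proves the first claim.

\emph{Constant $\tau=m\ge1$.} Take $\zeta^2=2m/\log M$. The last two terms of \eqref{eq:split} have expectation $\lesssim Mm/\log M$. If $t_\ell>\zeta$, then $s=m/t_\ell^2<\frac12\log M$, and
\[
\E_*(\Lambda_\ell-1)^2=\sum_{r\ge2,\ r\text{ even}}\binom mr t_\ell^{-2r}\le s^2e^s\le\frac{m^2\sqrt M}{t_\ell^4}.
\]
By Minkowski's inequality, the first term has expectation $\lesssim m^2\sqrt M/\zeta^2\asymp m\sqrt M\log M$. This is also $\lesssim mM/\log M$.
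\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

Replace $K$ by $\min(K,n)$. Put $M=\lfloor\log_4K\rfloor\asymp\kappa$ and $t_\ell=2^\ell\sqrt{n/K}$, so that $t_1\ge2$ and $t_M\le\sqrt n$. Let $H=M$ for sequential designs and $H=M/\log M$ for fixed designs. Set $\varepsilon=c_0/\sqrt{nH}$ with $c_0\le1/8$. We compare the priors $\Pi_0^{\otimes K}$ and $\Pi_\varepsilon^{\otimes K}$.

Give each coin its own stream of flips, and collect all other randomness in an independent seed. Let $\tau_x$ be the total number of flips taken from coin $x$. The priors are products, so the predictive law of a coin's next flip depends only on that coin's history. Let $k(\cdot)$ be the divergence between the two predictive laws, as a function of this history. By the chain rule, the divergence of the data law under $\varepsilon$ from that under $0$ is
\[
\sum_x\E_\varepsilon\sum_{i=0}^{\tau_x-1}k(\eta_{x,1},\dots,\eta_{x,i}).
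\]

Condition on the seed and on all streams other than that of $x$. These are independent of $v_x$ and its stream. Then $\tau_x$ is a bounded stopping time for coin $x$, and it is constant if the design is fixed. By the chain rule again, the conditional expectation of the inner sum is the divergence in Lemma~\ref{lem:coin}. Since $\Pi_\varepsilon(\{0\})\ge1/4$, the total divergence is at most
\[
C\varepsilon^2H\sum_x\E_\varepsilon(\tau_x\mid v_x=0)\le4C\varepsilon^2H\sum_x\E_\varepsilon\tau_x\le4Cc_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/10$.

The prior means of $F$ differ by $\sum_\ell\varepsilon t_\ell/(2t_\ell)=\varepsilon M/2$. Under either prior, the variance of $F$ is at most $1/(Kt_1^2)=1/(4n)$. Moreover $n\varepsilon^2M^2=c_0^2M^2/H\to\infty$ as $M\to\infty$. For large $K$, Chebyshev's inequality therefore shows that the priors are $g$-separated with $g=\varepsilon M/4$. Finally, $g^2\asymp M^2/(nH)$ has order $\kappa/n$ for sequential designs and $\kappa\log\kappa/n$ for fixed designs. \qed

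\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

We use Proposition~\ref{prop:regret}, which is proved in Appendix~\ref{app:design}. Put $R=\lceil C_2\log\kappa\rceil$, with $C_2$ large enough that $\kappa e^{-cR}\le1$. Let $B$ be the largest power of four not exceeding $c_2n/\kappa$ in the sequential case, or $c_2n/(\kappa\log\kappa)$ in the fixed case. If this does not give $B\ge4$, then $n$ is bounded and the estimator $0$ suffices. Otherwise set
\[
M=\min\{\log_4B,\ \max(1,\lceil\log_4K\rceil)\},\qquad m_0=B/4^M .
\]
Then $M\lesssim\kappa$ and $m_M=B$.

If $m_0=1$, take $d_0\equiv1$, so that $\nu\lesssim1$. If $m_0>1$, then $K\le4^M$. In this case draw $m_0$ replicates in each stratum, at most $B$ in all, and let $d_0(x)$ be the empirical maximizer. Since $\Delta_{d_0}\le2\max_j|\bar\xi_j-\theta_j|$, we have $\E\nu\lesssim1$.

Next draw $\lfloor n/8\rfloor$ anchors from $\mu$, with one replicate each. Let $\widehat\cL$ be the mean of $\xi_{d_0(X)}$ over these anchors, plus $\widehat\rho$. Conditionally on $d_0$, Proposition~\ref{prop:regret} bounds its mean squared error by $C\{1/n+(\nu+1)/B\}$. Averaging over $d_0$ gives $C/B$, as required.

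Each replicate uses two subjects, so the total enrollment is at most $n$ when $c_2$ is small. In the fixed case the rule $d_0$ enters only the analysis, so the enrollment list does not depend on any outcome. \qed

\subsection{Proof of Corollary~\ref{cor:ci}}

For (i), spend half the budget on each bound and report $[\widehat\cL-Cr/\sqrt\delta,\ \widehat\cU+Cr/\sqrt\delta]$. Markov's inequality for the squared errors gives coverage, and Cauchy--Schwarz gives the expected length.

For (ii), each observed law is compatible with an ATE equal to $\cL$. The confidence limit is therefore at most $\cL$ with probability at least $1/2$. Transform it to the scale of $F$, and use the $g$-separated priors above, for which $g\asymp r$. The limit is at most $f_0$ with probability at least $4/10$ under the first prior, and hence at least $3/10$ under the second. Under the second prior it is thus at most $F-g$ with probability at least $1/5$. The same then holds for some $\pi$ in the support of that prior. \qed

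\section{Proofs of Results in Section~\ref{sec:design}}\label{app:design}

\subsection{Properties of the Selection}

\begin{lemma}\label{lem:select}
Run the selection at $x$ with parameters $(m,R)$. Fix $j$ and put $u=\sqrt m\,\Delta_j(x)$.
\begin{enumerate}
\item[(a)] Index $j$ is retained with probability $\lesssim e^{-cu^2}$.
\item[(b)] If $u\le1/2$, it is discarded with probability $\lesssim e^{-cR}$.
\item[(c)] The expected number of batches until it is decided is $\lesssim1+Ru^{-2}\one(u>1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate all $R$ batches in advance, and put $E_r=\sqrt m\,|G_j^{(r)}-\Delta_j|$. Since $|G_j^{(r)}-\Delta_j|\le2\max_i|\bar\xi_i^{(r)}-\theta_i|$, Hoeffding's inequality gives
\[
\Pb(E_r\ge y)\le2J\exp\{-ry^2/(8b^2)\}.
\]
Part (a) is trivial for $u\le2$. For $u>2$, retention at batch $r$ requires $E_r\ge u/2$, and we sum over $r$.

For (b), a discard at batch $r$ requires $E_r\ge\frac12\sqrt{R/r}$. The union bound gives $CRe^{-cR}$, and the factor $R$ is absorbed by decreasing $c$.

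For (c), suppose $j$ is undecided after batch $r$. If $u\le1/2$, then $E_r\ge1/2$. If $u>1/2$ and $r\ge4R/u^2$, then $E_r\ge u/2>1/4$. In both cases the probability is at most $Ce^{-cr}$. Summing over $r$ proves the claim.
\end{proof}

Put $\rho_\ell=\E\Delta_{S_\ell}(X)$, so that $\E D_\ell=\rho_{\ell-1}-\rho_\ell$. Let $V_\ell\le3Rm_\ell$ be the number of replicates used by one sequential level-$\ell$ cluster.

\begin{lemma}\label{lem:levels}
The following bounds hold:
\begin{enumerate}
\item[(a)] $\sum_{\ell=1}^Mm_\ell\,\E D_\ell^2\lesssim\nu+q+Me^{-cR}$;
\item[(b)] $m_\ell\rho_\ell^2\lesssim q+e^{-cR}$ for each $\ell\ge1$;
\item[(c)] $\sum_{\ell=1}^M\E(V_\ell\mid X=x)/m_\ell\lesssim M+R$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $X=x$, and put $u_{j\ell}=\sqrt{m_\ell}\,\Delta_j(x)$. These numbers double from one level to the next. A selected index must have been retained, so Lemma~\ref{lem:select}(a) gives
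\begin{equation}\label{eq:fourth}
\E\big(m_\ell^2\Delta_{S_\ell}^4\big)\lesssim\sum_ju_{j\ell}^4e^{-cu_{j\ell}^2}\lesssim1\qquad(\ell\ge1).
\end{equation}
The evaluation replicates are independent of the selections, and $D_\ell=0$ when the selections agree. Hence
\begin{equation}\label{eq:second}
m_\ell\E D_\ell^2\lesssim\E\Big\{\big(1+m_\ell\Delta_{S_\ell}^2+m_\ell\Delta_{S_{\ell-1}}^2\big)\one(S_\ell\ne S_{\ell-1})\Big\}.
\end{equation}

Suppose first that $d_0(x)$ is a maximizer. By the priority rule and Lemma~\ref{lem:select}(b), $\Pb\{S_\ell\ne d_0(x)\}\lesssim e^{-cR}$. Cauchy--Schwarz, \eqref{eq:fourth} and \eqref{eq:second} then show that $m_\ell\E D_\ell^2$ and $m_\ell\E\Delta_{S_\ell}^2$ are both $\lesssim e^{-cR}$, for every $\ell\ge1$.

Now suppose that $d_0(x)$ is not a maximizer. For $\ell=1$, the right side of \eqref{eq:second} is $\lesssim1+m_0\Delta_{d_0(x)}^2$. For $\ell\ge2$, it is $\lesssim\Pb(S_\ell\ne S_{\ell-1})^{1/2}$. The selections can differ only if some index $j$ is retained in one run and discarded in the other. If $u_{j\ell}\le1/2$, we bound the probability of a discard in either run by Lemma~\ref{lem:select}(b). Otherwise we bound the probability of retention in either run by Lemma~\ref{lem:select}(a). This yields
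\[
m_\ell\E D_\ell^2\lesssim e^{-cR}+\sum_je^{-cu_{j\ell}^2}\one(u_{j\ell}>1/2).
\]
Because $u_{j\ell}$ doubles, the second term has a bounded sum over all $\ell$, uniformly in $x$. Also $m_\ell\E\Delta_{S_\ell}^2\lesssim1$ by \eqref{eq:fourth}.

The second case has $\mu$-probability $q$. Integrating over $x$ proves (a), and proves (b) after Jensen's inequality. Part (c) follows from Lemma~\ref{lem:select}(c), since $\sum_\ell u_{j\ell}^{-2}\one(u_{j\ell}>1/2)\lesssim1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regret}}

Each level uses at most $3RB$ replicates, and $\mathrm{Var}(\bar D_\ell)\le m_\ell\E D_\ell^2/B$. In the fixed version the levels are independent and $\E\widehat\rho=\rho_0-\rho_M$. Part (a) follows from Lemma~\ref{lem:levels}(a,b).

For the sequential version, generate all $M$ levels, whether or not they are used. Let $T_\ell$ be the number of replicates in the first $\ell$ levels, and put $s=C_1B(M+R)$. By Lemma~\ref{lem:levels}(c), we can choose $C_1\ge6$ so that $\E T_M\le s/4$. The procedure never uses more than $s+3RB$ replicates.

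Let $I\ge1$ be the last level that is run. Then
\[
\widehat\rho-\rho_0=\sum_{\ell=1}^M\one(I\ge\ell)(\bar D_\ell-\E D_\ell)-\rho_I .
\]
The event $\{I\ge\ell\}$ depends only on earlier levels. The summands are thus martingale differences, and the second moment of their sum is $\lesssim(\nu+1+Me^{-cR})/B$.

The variable $T_\ell$ is a sum of independent terms in $[0,3Rm_\ell]$. For $\ell<M$, \eqref{eq:chernoff} gives
\[
\Pb(I=\ell)\le\Pb(T_\ell>s)\le e^{-s/(6Rm_\ell)}\le e^{-B/m_\ell}\lesssim(m_\ell/B)^2 .
\]
By Lemma~\ref{lem:levels}(b),
\[
\E\rho_I^2\lesssim\frac1{m_M}+\sum_{\ell<M}\frac{m_\ell}{B^2}\lesssim\frac1{m_M}+\frac1B .
\]
This proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:nested}}

For $K=\infty$, the estimator in Appendix~\ref{app:upper} uses only draws from $\mu$ and bounded replicates. Conversely, the coin problem in Appendix~\ref{app:lower} is the special case $\xi=(\eta,0,\dots,0)$. The minimax mean squared errors with $n$ replicates therefore have orders $\log n/n$ and $\log n\log\log n/n$. Solving for $n$ gives the result. \qed

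\section{Proofs of Results in Section~\ref{sec:direct}}

\subsection{Proof of Theorem~\ref{thm:direct}}

Take $m_0=1$ and $R=\lceil C_3\log\log n\rceil$. Let $B=4^M$ be the largest power of four not exceeding $c_3n/(\log^2n\log\log n)$. If this does not give $M\ge1$, then $n$ is bounded and we use no supplement. Choose $C_3$ so that $Me^{-cR}\lesssim\log^{-3}n$. Then choose $c_3$ so that the supplement, which has at most $6RMB$ subjects, has size at most $n/\log n$.

Since $m_0=1$, we have $\nu\lesssim q\le\mu(\widehat d\ne d)$. Proposition~\ref{prop:regret}(a) gives
\[
n\,\E(\widehat\rho-\rho_0)^2\lesssim\{\mu(\widehat d\ne d)+\log^{-3}n\}\log^2n\log\log n .
\]
Because $\lambda_z$ is known, $\Pb\varphi(\cdot\,;\widehat\pi,\widehat d)=\cL-\rho_0$. The expression inside the braces in the theorem therefore equals
\[
(\Pb_n-\Pb)\{\varphi(\cdot\,;\widehat\pi,\widehat d)-\varphi(\cdot\,;\pi,d)\}+(\widehat\rho-\rho_0).
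\]
The function $\varphi$ is bounded and is Lipschitz in $p(X)$. Hence the first term has second moment $\lesssim\{\|\widehat\pi-\pi\|_{L_2(\mu)}^2+\mu(\widehat d\ne d)\}/n$. Combining the two bounds completes the proof. \qed

\subsection{Proof of \eqref{eq:misclass}}

If $\widehat d(x)\ne d(x)$, the two largest $\theta_j(x)$ differ by at most $2\max_j|\widehat\theta_j(x)-\theta_j(x)|$. The margin condition and Markov's inequality give
\[
\mu(\widehat d\ne d)\lesssim t^\alpha+t^{-2}\|\widehat\pi-\pi\|_{L_2(\mu)}^2\qquad(t>0).
\]
Optimizing over $t$ proves the claim. \qed

\section{Proofs of Results in Section~\ref{sec:registry}}

If $n$ is bounded, Theorem~\ref{thm:registry} follows from the estimator $0$ and the two-point argument in Appendix~\ref{app:coins}. We therefore take $n$ to be large.

\subsection{Proof of Theorem~\ref{thm:registry}: Upper Bound}

\emph{Approximate replicates.} Partition $[0,1]^p$ into cubic cells of side $h\asymp(\log^2N/N)^{1/(2\beta+p)}$, so that $Nh^p\asymp h^{-2\beta}\log^2N$. Let $Q$ be the dimension of the space of polynomials of degree at most $\lceil\beta\rceil-1$. Choose $Q$ interior points of the unit cube at which interpolation by such polynomials is unique. By continuity, these points have disjoint small cubic neighborhoods on which interpolation remains unique, with uniformly bounded Lagrange polynomials, for any choice of one node per neighborhood. Place rescaled copies of these small cubes in every cell.

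Use the covariates in one half of the registry as anchors, and recruit from the other half. To form a replicate at $x$, take the next unused member from each small cube of the cell containing $x$, separately for $z=0$ and $z=1$. Within each arm, interpolate the indicators $\one(Y=y,A=a)$ and evaluate the interpolant at $x$. Substitute the results into the formulas for $\theta_j$. One replicate uses $2Q$ subjects.

Suppose for now that the recruiting half is extended to an infinite sample. The members of the different small cubes and arms then form independent streams of identically distributed observations. The replicates at $x$ are thus bounded, independent and identically distributed, with some mean $\widetilde\theta(x)$. Interpolation reproduces Taylor polynomials and has bounded weights, so $\|\widetilde\theta-\theta\|_\infty\lesssim h^\beta$.

\emph{Error.} Let $n'=\lfloor c_4n\rfloor$ for a small constant $c_4$. Take $d_0\equiv1$, $m_0=1$ and $R=\lceil C\log\log n\rceil$ with $C$ large. Let $B$ be the largest power of four not exceeding $n'/\log n$, and let $4^M$ be the largest power of four not exceeding $\min(B,h^{-2\beta})$. Add the sequential $\widehat\rho$ to the mean of $\xi_1$ over $n'$ further anchors, and truncate the result to $[-1,1]$. For small $c_4$, this uses at most $n$ subjects and at most $N/2$ anchors. Proposition~\ref{prop:regret}(b), applied to $\widetilde\theta$, bounds the mean squared error for $\cL$ by
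\[
C\big(n^{-1}+B^{-1}+4^{-M}+h^{2\beta}\big)\lesssim\frac{\log n}{n}+h^{2\beta}.
\]

\emph{Supply of subjects.} The binomial lower tail bound and $f\lambda_z\ge\epsilon$ show that every stream has at least $c_5Nh^p$ members in the actual registry, except with probability $O(1/N)$. Here $c_5>0$ does not depend on $c_4$.

Now count the replicates requested in a given cell as if all levels were run. This count is a sum of independent terms in $[0,3R4^M]$. Since $f\le2/\epsilon$, Lemma~\ref{lem:levels}(c) bounds its mean by
\[
Ch^p\{n'+B(M+R)\}\le c_5Nh^p/4,
\]
provided that $c_4$ is small. By \eqref{eq:chernoff}, the count exceeds $c_5Nh^p$ with probability at most
\[
\exp\{-cNh^p/(R4^M)\}\le\exp(-c\log^2N/R).
\]
There are at most $N$ cells, and $R\lesssim\log\log N$. Hence some stream is exhausted with probability $O(1/N)$. In that event, stop and report $0$. This adds $O(1/N)$ to the mean squared error. \qed

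\subsection{Proof of Theorem~\ref{thm:registry}: Lower Bound}

Let $X$ be uniform and $\lambda_z=1/2$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in the open unit cube. Partition $[0,1]^p$ into $K=h^{-p}$ cells, and let $\psi_k$ be the copy of $\psi$ rescaled to cell $k$. Use \eqref{eq:submodel} with $v(x)=\sum_kv_k\psi_k(x)$. The resulting law belongs to $\mathcal P_\beta$ whenever
\begin{equation}\label{eq:holder}
\max_k|v_k|\le cK^{-\beta/p},
\end{equation}
and it has $\cL=-0.4+\|\psi\|_1F/20$.

A flip with mean $v(x)$ can be simulated from a flip of coin $k$: keep it with probability $\psi_k(x)$, and otherwise replace it by a fair flip. The visible part of the registry does not depend on $(v_k)$, so it can be included in the seed. The coin lower bounds therefore apply, provided their priors satisfy \eqref{eq:holder}.

First take $K\asymp n^{p/(2\beta+p)}$, with a small leading constant. The priors in Appendix~\ref{app:lower} have $|v_k|\le\sqrt{K/n}$, so \eqref{eq:holder} holds. Since $\log K\asymp\log n$, we obtain $r(n,N)\gtrsim\sqrt{\log n/n}$.

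Next reveal the outcomes of all $N$ members, and take $K\asymp(N/\log N)^{p/(2\beta+p)}$, again with a small leading constant. The priors in Appendix~\ref{app:srs}, with $N$ in place of $n$, have $|v_k|\lesssim\sqrt{K\log K/N}$, so \eqref{eq:holder} holds. They give
\[
r(n,N)\gtrsim\sqrt{\frac{K}{N\log K}}\asymp\frac1{\log N}\Big(\frac{\log N}{N}\Big)^{\beta/(2\beta+p)} .
\]
Averaging the two lower bounds completes the proof. \qed

\end{document}
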